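# Branching and Rollback: Tracking Learning Experts that Fork

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing past posteriors and its generalisation to learning experts, evolving past posteriors (EPP), compete with reference schemes in which each round continues from an earlier one. Their guarantees require that no round is continued twice. We drop this requirement, so that the reference partition becomes a tree, and determine what can then be achieved in polynomial time.

The answer depends on what a fork copies. Suppose it copies the expert's hidden state (*branching*). Then, for every finite expert hidden Markov model and every mixing scheme, we come within $1+\varepsilon$ nats per round of the Bayesian mixture over all trees, on every data sequence. Under a standard hypothesis on random constraint satisfaction, the constant $1$ is optimal. Against trees with few switches we attain the leading term of the minimax regret up to a factor $1+\varepsilon$.

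Suppose instead that a fork copies the expert's posterior (*rollback*). Then, assuming that learning with errors is hard, no efficient algorithm improves on the leading cost of relearning after every switch. This holds even for plain Bayes and a single fork.

## 1 Introduction

In prediction with expert advice, a forecaster is judged by its regret: the excess of its cumulative loss over that of a reference scheme chosen in hindsight. Freund proposed a scheme that splits the data into subsequences and assigns an expert to each. Bousquet and Warmuth [7] showed how to compete with it by mixing past posteriors (MPP). Koolen and van Erven [16] extended the solution to experts that learn, each from its own subsequence. Their algorithm, EPP, applies to any expert hidden Markov model (EHMM).

**Forks.** Both algorithms encode a partition by naming, for each round, the round from which it continues. Each round makes this choice independently, so the code actually describes trees. The loss bounds only cover trees in which no two rounds continue from the same round, and this is why the prior on partitions in [16] is defective.

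The excluded trees describe a common way to use a learner. One trains it on some material, saves it, and adapts the saved copy to many later tasks. Those adaptations may be saved and adapted in turn. In a partition, saved knowledge passes to one successor. In a tree it can pass to all of them.

**What Is Copied?** An EHMM has a hidden state, and it maintains a posterior on that state. Either can be duplicated at a fork.

- Under *branching*, the successors inherit the same hidden state and evolve independently from there. Data on one branch are informative about the others. This is the hierarchical Bayesian reading.
- Under *rollback*, the successors inherit the same posterior. Each is trained on its own ancestors and never hears of the other branches. This is what restoring a checkpoint does.

The two schemes coincide when there are no forks. With unlimited computation, they also have the same worst-case regret up to an additive constant. We show that they behave very differently for efficient algorithms. The table gives the leading terms for $N$ hidden states, $T$ rounds and trees with $k$ segments.

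| Reference | Unlimited time | Polynomial time | Impossible in polynomial time |
|---|---|---|---|
| Branching, mixture over all trees | $0$ | $(1+\varepsilon)T$ | $(1-\varepsilon)T$, under Hypothesis A |
| Branching, $k$ segments | $k\log(T^2/k)$ | $(1+\varepsilon)k\log(T^2/k)$ | |
| Rollback, $k$ segments | $k\log(T^2/k)$ | $k\log N+k\log(T/k)$, by [13] | $(1-\varepsilon)k\log N+\varepsilon^{-1}k\log T$, under Hypothesis B |

**Earlier Work.** Long-term memory has been given a Bayesian interpretation [15] and sharper bounds [21]. It has been extended to bandits [23] and to convex optimisation [4]. To our knowledge, no earlier tracking bound covers learners that fork.

Our algorithms combine four known ideas:

- specialists [12];
- the use of several specialists to cover the data [15];
- colour coding [3], in its counting form [2];
- securing the running maximum of a capital process by stopping at a range of levels [9].

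In the lower bounds, the code of Appendix C.1 is a form of random binning [22]. Appendix C.2 linearises a quadratic form in a lattice secret, as Klivans and Sherstov [14] did for halfspaces.

### 1.1 Overview

Section 2 fixes notation and Section 3 recalls the guarantee of EPP. Section 4 defines the two reference schemes. Section 5 contains our main result, the algorithm for branching and its optimality, followed by the bound for few switches. Section 6 treats rollback, and Section 7 other loss functions. The longer proofs are in the appendices.

## 2 Preliminaries

**Prediction.** We write $a{:}b$ for $\{a,\dots,b\}$ and use natural logarithms. The horizon $T\ge2$ is known. In round $t$ the forecaster sees the advice of the base experts, issues a distribution $p_t$ on a finite set of outcomes, and observes $x_t$. Its cumulative log loss is $-\log P^{\rm alg}(x)$, where $P^{\rm alg}(x)=\prod_t p_t(x_t)$. Its regret against a reference likelihood $R$ is $\log(R(x)/P^{\rm alg}(x))$. Data and advice are arbitrary. Our running times count the arithmetic operations needed to compute the mixing weights.

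**Structured Experts.** An EHMM [17] has states $1{:}N$, an initial distribution $p_\circ$ and a transition matrix $K$. State $q$ predicts with a fixed mixture $p_t^q$ of the current advice. We put $\ell_t(q)=p_t^q(x_t)$.

Let $K_{j,t}$ be the transition matrix that applies when round $t$ continues from round $j$. The value $j=0$ stands for a fresh start. Following [16], there are two choices.

| | $K_{j,t}$ for $j\ge1$ | every row of $K_{0,t}$ |
|---|---|---|
| Freezing | $K$ | $p_\circ$ |
| Sleeping | $K^{t-j}$ | $p_\circ K^{t-1}$ |

Our upper bounds hold for any stochastic matrices $K_{j,t}$ that are given in advance, provided each $K_{0,t}$ has equal rows. The state $q_0$ of node $0$ is therefore immaterial. By *Bayes* we mean the EHMM whose states are the base experts, with $K=I$ and uniform $p_\circ$.

**Trees.** A *tree* $\tau$ gives each round $t$ a predecessor $\tau(t)\in0{:}t-1$. A *fork* is a round $j\ge1$ with at least two children. A *segment* starts at round $1$ and at every round $t$ with $\tau(t)\ne t-1$. A *mixing scheme* $\beta$ consists of distributions $\beta_t$ on $0{:}t-1$. It defines the probability distribution $\beta(\tau)=\prod_t\beta_t(\tau(t))$ on trees.

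**Specialists.** A specialist decides before each round, using only the past, whether to be awake and issue a prediction. Give each specialist $i$ an initial weight $w_i$. The *master* predicts with the weighted average $p_t$ of the awake specialists' predictions $p_t^i$. It then multiplies the weight of each awake specialist by $p_t^i(x_t)/p_t(x_t)$.

**Lemma 1** ([12]). *The total weight of the specialists never changes.*

*Proof.* Summing over the awake specialists, $\sum_i w_i\,p_t^i(x_t)/p_t(x_t)=\sum_iw_i$. ∎

Both of our algorithms include specialists that are awake in round $t$ only, for every relevant predecessor and state. If the master gives $x_t$ probability zero, then so do all of these, and the reference likelihood vanishes. We may therefore assume that $p_t(x_t)>0$, and we write
$$g_t=\ell_t/p_t(x_t).$$

## 3 Evolving Past Posteriors

EPP stores one distribution on states per round. It predicts from the $\beta_t$-mixture of the stored distributions, conditions this mixture on the outcome, applies a transition, and stores the result.

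For a set of rounds $C=\{t_1<\dots<t_r\}$, put $t_0=0$ and
$$H(x_C)=\sum_{q_1,\dots,q_r}\ \prod_{i=1}^rK_{t_{i-1},t_i}(q_{i-1},q_i)\,\ell_{t_i}(q_i).$$
A tree without forks is a partition of the rounds into chains. Let $H_\tau(x)$ be the product of $H(x_C)$ over these chains. Theorem 3 of [16] states that
$$P^{\rm EPP}(x)\ \ge\sum_{\tau\text{ without forks}}\beta(\tau)H_\tau(x).\tag{1}$$
Our goal is to extend this sum to all trees.

## 4 Branching & Rollback

**Branching.** Each round draws its hidden state from that of its predecessor:
$$B_\tau(x)=\sum_{q_1,\dots,q_T}\ \prod_{t=1}^TK_{\tau(t),t}(q_{\tau(t)},q_t)\,\ell_t(q_t).$$

**Rollback.** Let $A(t)$ be the set of proper ancestors of $t$ other than $0$. Round $t$ is predicted by an expert trained on $A(t)$:
$$R_\tau(x)=\prod_{t=1}^T\frac{H(x_{A(t)\cup\{t\}})}{H(x_{A(t)})}.$$
We set $R_\tau(x)=0$ if a denominator vanishes. Without forks, $B_\tau=R_\tau=H_\tau$.

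**Example (EPP does not handle branching).** Take outcomes $1{:}n$, states $(1,z)$ and $(2,z)$ for $z\in1{:}n$, and an absorbing idle state. The EHMM starts in a uniformly random state $(1,z)$, moves to $(2,z)$, and then becomes idle. State $(2,z)$ predicts $z$ with certainty, and all other states predict uniformly. We use freezing.

Let the data be constant, and let every round after the first continue from round $1$. Then $B_\tau(x)=n^{-2}$, because round $2$ reveals $z$ to all branches.

By induction, every distribution stored by EPP is invariant under permutations of $z$: the mass that conditioning concentrates on a state $(2,z)$ becomes idle before it is stored. So EPP always predicts uniformly. Its regret is $(T-2)\log n$ for every mixing scheme. ∎

### 4.1 Unlimited Computation

**Proposition 1.** *Let $\mathcal T$ be a nonempty set of trees, and consider either scheme. Regret $\log|\mathcal T|$ against $\mathcal T$ is attainable. There is a freezing EHMM with at most $2T^4$ states for which every deterministic strategy has worst-case regret at least $\log|\mathcal T|-\log2$.*

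*Proof.* The uniform mixture over $\mathcal T$ gives the upper bound.

For the lower bound let $n=T^2$. A state is a pair of names $(y,y')\in(0{:}n)\times(1{:}n)$, and it predicts itself with certainty. It moves to $(y',y'')$ with $y''$ uniform. The initial state is $(0,y')$ with $y'$ uniform.

Choose $\tau\in\mathcal T$ and distinct names $y_1,\dots,y_T\in1{:}n$. Put $y_0=0$ and $x_t=(y_{\tau(t)},y_t)$. This gives at least $|\mathcal T|n^T/2$ different sequences, each with $B_\tau(x)=R_\tau(x)=n^{-T}$. The strategy gives one of them probability at most $2n^{-T}/|\mathcal T|$. ∎

The number of trees with $k$ segments is the elementary symmetric polynomial of degree $k-1$ in $1,\dots,T-1$. It is at most $\binom{T-1}{k-1}T^{k-1}$. By the inequality of arithmetic and geometric means, it is at least $\binom{T-1}{k-1}((T-1)/e)^{k-1}$. The minimax regret for $k$ segments is therefore
$$(k-1)\log(T^2/k)\pm O(k).\tag{2}$$

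## 5 Tracking with Branching

Forgetting a hidden state costs at most $\log N$. This is affordable once every $\varepsilon^{-1}\log(NT)$ rounds, so we cut the reference tree into pieces of about that size and use a specialist for every possible piece.

There are too many pieces to list. A recursion over subtrees could sum their weights, but it would also count objects in which two branches use the same round, and Lemma 1 fails for those. We exclude them by colouring the rounds at random and keeping only pieces whose rounds have distinct colours.

### 5.1 The Algorithm

A *piece* $\sigma$ consists of an *anchor* $a\in0{:}T-1$, a nonempty set of *members* $S\subseteq a+1{:}T$, and a predecessor $\tau(t)\in S\cup\{a\}$ with $\tau(t)<t$ for each $t\in S$. For vectors $f_1,\dots,f_T\in\mathbb R^N$ put
$$B_\sigma(q;f)=\sum_{(q_t)_{t\in S}}\ \prod_{t\in S}K_{\tau(t),t}(q_{\tau(t)},q_t)f_t(q_t),\qquad\text{where }q_a=q.$$

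A *decorated* piece has two more ingredients:

- a *window* $W$, which is an interval in $a+1{:}T$ containing the children of $a$ in the piece;
- a set of members without children in the piece, called *stubs*.

Let $c_j(W)=\prod_{t\in W}(1+\beta_t(j))^{-1}$. The prior weight of a decorated piece is
$$\pi(\sigma)=\frac{c_a(W)}{T^3}\ \prod_{t\in S}\beta_t(\tau(t))\ \prod_{\text{stubs }t}\frac1T\ \prod_{\text{other }t\in S}\Big(1-\frac1T\Big)c_t(t+1{:}T).$$

Fix an integer $s$ and a failure probability $\delta$. Draw $J=\lceil12e^{2s}\log(2T^{2s}/\delta)\rceil$ independent uniform colourings of $1{:}T$ with $2s$ colours. A set of $r\le2s$ rounds receives distinct colours with probability
$$\rho_r=\frac{(2s)!}{(2s-r)!\,(2s)^r}\ge e^{-2s}.$$
Let $\mu(S)$ be the number of colourings that are injective on $S$, divided by $J\rho_{|S|}$. Define
$$\Phi(f_1,\dots,f_T)=\sum_\sigma\mu(S)\,\pi(\sigma)\,\frac1N\sum_qB_\sigma(q;f),$$
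where the sum runs over decorated pieces with at most $2s$ members. Appendix A evaluates $\Phi$ in time $J\,2^{O(s)}\,\mathrm{poly}(N,T)$.

> **Algorithm 1: Mixing Colourful Pieces**
>
> Draw the colourings. Then, for $t=1,\dots,T$:
>
> 1. For each state $q$, with $e_q$ its indicator vector, compute
> $$\lambda_t(q)=\Phi(g_1,\dots,g_{t-1},e_q,\mathbf 1,\dots,\mathbf 1)-\Phi(g_1,\dots,g_{t-1},\mathbf 0,\mathbf 1,\dots,\mathbf 1).$$
> 2. Predict with $p_t=\sum_q\lambda_t(q)p_t^q\big/\sum_q\lambda_t(q)$.
> 3. Observe $x_t$ and store $g_t=\ell_t/p_t(x_t)$.

### 5.2 Loss Bound

**Theorem 1 (Branching).** *Let $0<\varepsilon,\delta<1$ and $s=\lceil2\varepsilon^{-1}\log(2NT^4)\rceil$. For any EHMM with $N$ states and any mixing scheme, Algorithm 1 runs in time $(NT)^{O(1/\varepsilon)}\log(2/\delta)$. With probability at least $1-\delta$ over the colourings, simultaneously for all data and advice,*
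$$-\log P^{\rm alg}(x)\ \le\ -\log\sum_{\text{all }\tau}\beta(\tau)B_\tau(x)+(1+\varepsilon)T+\log(2NT^4)+3.$$

*Proof.* See Appendix B.2. ∎

The predecessors are independent under $\beta$, so the sum over trees can be moved inside the product that defines $B_\tau$. Keeping a single sequence of states gives the following.

**Corollary 1.** *On the same event, for every sequence of states $q_1,\dots,q_T$, the loss of Algorithm 1 exceeds $\sum_t-\log\ell_t(q_t)$ by at most*
$$\sum_{t=1}^T-\log\sum_{j<t}\beta_t(j)K_{j,t}(q_j,q_t)+(1+\varepsilon)T+O(\log NT).$$

The first term is the bound we would obtain by mixing past states if the comparator's state were revealed after every round. Not seeing those states costs only $1+\varepsilon$ further nats per round, plus the logarithmic term.

For example, let $K$ describe how a base expert may mutate, and take $\beta_t$ uniform with freezing. Each new comparator expert is then charged at most $\log t$ plus the cost of the mutation from the closest earlier comparator expert. Any number of later experts may descend from the same one.

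The mixture in Theorem 1 is a hidden version of Raftery's mixture transition model [19]. For Bayes it includes the Dirichlet process mixture and the sequential distance-dependent Chinese restaurant process [6]. An outcome may also be a whole task with known boundaries, in which case the overhead is paid per task.

### 5.3 One Nat Is Optimal

The simplex code of length $\Delta=2^b-1$ consists of the $\Delta+1$ linear functions on $\mathbb F_2^b$, evaluated at the nonzero points. Its coordinates are pairwise independent.

Consider $Cn$ constraints. Each lists independent uniform variables $v_1,\dots,v_\Delta\in1{:}n$ and a string $y\in\mathbb F_2^\Delta$. In the *null* model all strings are uniform. In the *planted* model there is a uniform $z\in\mathbb F_2^n$, and
$$y_p=z(v_p)+c_p+e_p\qquad(p\in1{:}\Delta).$$
Here $c$ is a fresh uniform codeword for each constraint, and the $e_p$ are independent Bernoulli$(\eta)$ bits.

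**Hypothesis A.** *For all constants $\Delta=2^b-1\ge3$, $C$ and $\eta\in(0,\frac12)$, no polynomial-time algorithm distinguishes the two models with constant advantage for all large $n$.*

For $\Delta=3$ this is the hardness of noisy 3-XOR [1, 10]. In general it is the planted form of the hypothesis that pairwise independent predicates are hard [5]. Statistical query and sum-of-squares lower bounds support it [11, 18].

**Theorem 2 (Optimality).** *Assume Hypothesis A and let $\varepsilon>0$. There is a constant $N$ such that, for Bayes on $N$ experts, no polynomial-time algorithm that is given $\beta$ has regret at most $(1-\varepsilon)T$ against $\sum_\tau\beta(\tau)B_\tau$ on every sufficiently long input. This also holds for randomised algorithms that succeed with probability $2/3$.*

*Proof.* See Appendix C.1. ∎

### 5.4 Few Switches

When segments are long, one nat per round is too much. We then measure the size of a piece by its number of segments.

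A direct description of a piece gives three numbers per segment: its start, its predecessor and its end. The minimax regret (2) pays for only two. We avoid the third by letting a specialist leave a segment once it has gained enough there. The amount gained is much cheaper to describe than the time.

**Theorem 3 (Few Switches).** *Let $0<\varepsilon<1$ and $\Gamma=\log(2NT^3)$. There is a deterministic algorithm with running time $(NT)^{O(1/\varepsilon)}$ whose regret against $B_\tau$, for every $k$ and every tree $\tau$ with $k$ segments, is at most*
$$(1+\varepsilon)\,k\log\frac{T^2}k+O\Big(k\log\frac\Gamma\varepsilon+\Gamma\Big).$$

*Proof.* See Appendix B.3. ∎

For $N$ polynomial in $T$ and $k\to\infty$, this is at most $1+\varepsilon+o(1)$ times the minimax regret (2).

## 6 Tracking with Rollback

Under rollback, Bayes predicts each segment with some mixture of the base experts, so it does no better there than the best of them. Fixed Share [13], tuned to $k$, therefore has regret at most $k\log N+k\log(eT/k)$. It achieves this without any long-term memory. The next theorem says that the term $k\log N$ cannot be reduced efficiently, although Proposition 1 removes it altogether.

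In *learning with errors* (LWE), $Q$ is the least prime above $n^c$ and the secret $\mathbf s\in\mathbb Z_Q^n$ is uniform. A sample is $(a,\langle a,\mathbf s\rangle+e\bmod Q)$, where $a$ is uniform and $e$ is a rounded Gaussian of standard deviation $\sqrt n$.

**Hypothesis B.** *For every integer $c\ge2$, no polynomial-time algorithm distinguishes polynomially many LWE samples from uniform pairs with constant advantage for all large $n$.*

By Regev's reduction [20], a violation would give a polynomial-time quantum algorithm that approximates the shortest vector length of every lattice within a polynomial factor.

**Theorem 4 (Rollback).** *Assume Hypothesis B and let $0<\varepsilon<1$. For Bayes on $N$ experts, no polynomial-time algorithm achieves, with probability $2/3$ on every input, regret at most*
$$(1-\varepsilon)\,k\log N+\varepsilon^{-1}k\log T$$
*against $R_\tau$ for all trees $\tau$ with at most $k$ segments and a single fork. This remains true if we require either $T\le2k$ or binary outcomes.*

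*Proof.* See Appendix C.2. ∎

In particular, neither Theorem 1 nor Theorem 3 has an analogue for rollback.

### 6.1 Shallow Trees

The checkpoint in the proof of Theorem 4 is assembled from many separate blocks of data. Some such complexity is necessary. Say that a tree has *depth* at most $D$ if every set $A(t)\cup\{t\}$ is a union of at most $D$ intervals.

**Corollary 2.** *Consider any learner that can be trained on an arbitrary set of past rounds. Using $T^{O(D/\varepsilon)}$ time and calls to the learner, one can guarantee rollback regret*
$$(1+\varepsilon)\,k\log\frac{T^2}k+O\Big(k\log\frac{D\log (2T)}\varepsilon+D\log T\Big)$$
*against all trees with $k$ segments and depth at most $D$.*

*Proof.* Take as states the unions of at most $D$ intervals, including the empty set. There are at most $(T+1)^{2D}$ of them. Let $K_{0,t}$ send every state to $\{t\}$. For $j\ge1$, let $K_{j,t}$ send $A$ to $A\cup\{t\}$ if that is a state, and to $\emptyset$ otherwise.

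In round $t$, state $A$ predicts as the learner trained on $A\cap(1{:}t-1)$. On trees of depth at most $D$, branching for this model is rollback for the learner. Apply Theorem 3. ∎

## 7 Mixable Losses

Lemma 1 of [16] concerns log loss algorithms that mix the base experts with weights depending only on past outcomes and past expert losses. It converts such an algorithm to any $\eta$-mixable loss. In the loss bound, the experts' log losses are replaced by $\eta$ times their actual losses, and the result is divided by $\eta$.

The algorithms of Theorems 1 and 3 compute their weights from $\ell_1,\dots,\ell_{t-1}$ alone, so both theorems extend in this way.

## 8 Discussion

**Why the Schemes Differ.** Under branching, all descendants of a round depend on it through one hidden state. Together they can gain at most $\log N$ from knowing that state, so a single restart can serve a whole group of branches. A posterior can hold much more information. In Appendix C.2 it holds a separate answer for each branch, and every branch gains almost $\log N$ from it.

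**Open Questions.** Our running times are polynomials of high degree, whereas EPP can be as fast as the forward algorithm. We do not know whether the degree must grow with $1/\varepsilon$. We also do not know whether the factor $1+\varepsilon$ in Theorem 3 can be removed. Colouring separates single rounds, but it does not obviously separate long adjacent segments.

## 9 Conclusion

We extended Freund's problem for learning experts from partitions to trees. If forks copy the hidden state, the guarantee (1) extends to all trees at a cost of one nat per round, and Hypothesis A makes this the exact price of polynomial time. If forks copy the posterior, Hypothesis B implies that efficient algorithms must in the worst case pay the full cost of relearning.

## Appendix A: Running Times

Fix a colouring $\chi$. We compute in the commutative algebra $\mathbb R[\xi_1,\dots,\xi_{2s}]/(\xi_1^2,\dots,\xi_{2s}^2)$, in which a multiplication takes $2^{O(s)}$ operations. For $t=T,\dots,1$ and $j<t$, let
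$$Z_t(q)=\xi_{\chi(t)}f_t(q)\Big(\frac1T+\Big(1-\frac1T\Big)\prod_{u>t}F_{t,u}(q)\Big),$$
$$F_{j,t}(q)=\frac{1+\beta_t(j)\sum_{q'}K_{j,t}(q,q')Z_t(q')}{1+\beta_t(j)}.$$
Then put
$$Y=\frac1{NT^3}\sum_{a,W,q}\ \prod_{t\in W}F_{a,t}(q),$$
where $W$ runs over the nonempty intervals in $a+1{:}T$.

Expand $Y$. Each factor $F_{j,t}$ chooses whether $t$ is a child of $j$, and if so in which state. Each $Z_t$ chooses whether $t$ is a stub. Any term that repeats a colour vanishes, and in particular so does any term that repeats a round.

The surviving terms of degree $r\ge1$ are thus exactly the decorated pieces with $r$ members of distinct colours, together with their states. The coefficients for a piece $\sigma$ add up to $\pi(\sigma)N^{-1}\sum_qB_\sigma(q;f)$. Dividing by $J\rho_r$ and summing over $r$ and $\chi$ gives $\Phi(f)$.

Algorithm 1 makes $(N+1)T$ such evaluations. Since $2^{O(s)}=(NT)^{O(1/\varepsilon)}$, this proves the running time in Theorem 1.

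Now run the same recursion in $\mathbb R$, with all $\xi_i=1$ and $f_t=\mathbf 1$. Every $Z_t$ and $F_{j,t}$ equals $\mathbf 1$, so $Y\le1$. All terms of the expansion are nonnegative, and they include every decorated piece. Hence
$$\sum_\sigma\pi(\sigma)\le1.\tag{3}$$

## Appendix B: Loss Bounds

### B.1 Cutting a Tree

**Lemma 2.** *Let $\tau$ be a tree in which $M$ rounds are marked, and let $s\ge1$ be an integer. The rounds can be partitioned into at most $2M/s+1$ pieces, with predecessors given by $\tau$, such that:*

(a) *every piece has fewer than $2s$ marked members;*

(b) *a member that is the anchor of another piece has no children in its own piece;*

(c) *for pieces with a common anchor, the respective children of that anchor lie in disjoint intervals;*

(d) $B_\tau(x)/P^{\rm alg}(x)\le\prod_\sigma\max_qB_\sigma(q;g)$.

*Proof.* While some node has at least $s$ marked proper descendants remaining, let $a$ be the largest such node. The remaining subtree of each child of $a$ contains at most $s$ marks. Collect these subtrees in increasing order of the children, and close a piece with anchor $a$ as soon as it has at least $s$ marks. Any leftover subtrees form one more piece. Remove all these pieces, leaving $a$ as a leaf.

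When the loop ends, any remaining rounds form a piece with anchor $0$. Each iteration produces at least one piece with $s$ or more marks and at most one other piece. This gives the count, and (a)–(c) hold by construction.

For (d), the left side is the sum that defines $B_\tau$, with $g$ in place of $\ell$. Sum out the states piece by piece, in order of removal. The states of the current piece occur in no remaining factor outside it. Summing them out gives $B_\sigma(q_a;g)$, which we bound by its maximum. ∎

### B.2 Proof of Theorem 1

By the Chernoff bound, each $\mu(S)$ lies outside $[\frac12,\frac32]$ with probability at most $2\exp(-Je^{-2s}/12)$. There are at most $T^{2s}$ nonempty sets of at most $2s$ rounds. So with probability at least $1-\delta$ all $\mu(S)$ lie in $[\frac12,\frac32]$, and we assume this from now on.

Introduce a specialist for each decorated piece with at most $2s$ members and each assignment of states to its anchor and members. It is awake on $S$, where it predicts $p_t^{q_t}$. Its initial weight is
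$$\mu(S)\,\pi(\sigma)\,N^{-1}\prod_{t\in S}K_{\tau(t),t}(q_{\tau(t)},q_t).$$
In round $t$, the total weight of the awake specialists with $q_t=q$ is $\lambda_t(q)$. Algorithm 1 is therefore their master.

The final weights of the specialists belonging to $\sigma$ add up to
$$w_\sigma=\mu(S)\,\pi(\sigma)\,N^{-1}\sum_qB_\sigma(q;g).$$
By Lemma 1 and (3), $\sum_\sigma w_\sigma\le\frac32$.

Given $\tau$, apply Lemma 2 with every round marked. This gives a set $\Sigma_\tau$ of at most $P=2T/s+1$ pieces. Give each the smallest possible window, and declare a member to be a stub if it is an anchor. There are at most $P$ stubs.

Consider the factors $c_j(\cdot)$ in $\prod_{\sigma\in\Sigma_\tau}\pi(\sigma)$. If $j$ is not an anchor, it contributes one factor $c_j(j+1{:}T)$. If it is an anchor, it contributes factors for disjoint windows, by (c). The product of all these factors is therefore at least
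$$\prod_t\prod_{j<t}(1+\beta_t(j))^{-1}\ge e^{-T}.$$
Using also $(1-1/T)^T\ge\frac14$ and (d), we get
$$\prod_{\sigma\in\Sigma_\tau}w_\sigma\ \ge\ \frac{e^{-T}}{4\,(2NT^4)^P}\cdot\frac{\beta(\tau)B_\tau(x)}{P^{\rm alg}(x)}.$$

The pieces record all predecessors, so different trees give different sets $\Sigma_\tau$. Consequently
$$\sum_\tau\prod_{\sigma\in\Sigma_\tau}w_\sigma\ \le\ \prod_\sigma(1+w_\sigma)\ \le\ e^{3/2}.$$
Combine the last two displays and take logarithms. The theorem follows because $P\log(2NT^4)\le\varepsilon T+\log(2NT^4)$ and $\frac32+\log4<3$. ∎

### B.3 Proof of Theorem 3

Let $s=\lceil3\Gamma/(\varepsilon\log T)\rceil$. We run one master on two families of specialists, each of total weight at most $1$.

**Paths.** For $0\le h<v\le f\le T$ and a state $q$, a path specialist is awake on $v{:}f$. It predicts by the forward algorithm along $h\to v\to v+1\to\dots\to f$, starting from state $q$ at $h$. Its initial weight is $1/(NT^3)$.

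Let $G_{h,v,f}(q)$ be the factor by which its weight changes in total. This equals $B_\sigma(q;g)$ for that path, viewed as a piece with anchor $h$. Put $G_{h,v,v-1}=1$. By Lemma 1,
$$G_{h,v,f}(q)\le2NT^3=e^\Gamma.\tag{4}$$

**Skeletons.** A *skeleton* consists of an anchor $a$, *heads* $a<u_1<\dots<u_r$ with $1\le r\le2s$, and pointers $j_i\in\{a\}\cup(u_1{:}u_i-1)$. Put $u_{r+1}=T+1$.

The $i$th *body* runs from $u_i$ to the largest pointer in $u_i{:}u_{i+1}-1$. It is empty if there is no such pointer. Within a body, $u_i$ continues from $j_i$ and every other round continues from the preceding round.

The $i$th *tail* starts at the first round $v_i\ge u_i$ that is not in the $i$th body. It continues from its *hook* $h_i$, which is the last round of that body, or $j_i$ if the body is empty. Every hook is the anchor or a body round.

Let $L$ be the least positive integer that bounds the lengths of all bodies. Given $r$, $L$ and the heads, each pointer has at most $1+(r-1)L\le rL$ possible values. So there are at most $T\binom Tr(rL)^r\le T(eTL)^r$ skeletons with parameters $r$ and $L$. The weights $T^{-3}(eTL)^{-r}$ therefore sum to at most $1$.

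A specialist of the second family consists of a skeleton, states for its anchor and body rounds, and a *level* $n_i\in0{:}\lfloor\Gamma\rfloor$ for each tail. Its initial weight is
$$T^{-3}(eTL)^{-r}\,(2\Gamma)^{-r}\,N^{-1}$$
times the product of the transition probabilities into the body rounds.

In a body round $t$ it predicts $p_t^{q_t}$. In the $i$th tail it follows the forward algorithm from state $q_{h_i}$. It leaves the tail at the first $f\ge v_i-1$ for which $G_{h_i,v_i,f}(q_{h_i})\ge e^{n_i}$ or $f=u_{i+1}-1$. This rule depends only on the past, and no round is used twice.

**Running Time.** There are $T^{O(s)}=(NT)^{O(1/\varepsilon)}$ skeletons. For a fixed skeleton, the current weights factorise over the tree formed by the anchor and the bodies. After summing over its level, each tail contributes a function of the state at its hook, which $N$ forward passes compute. Sum-product on this tree then gives the skeleton's contribution to the master's mixture in time $\mathrm{poly}(N,T)$.

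**Regret on a Piece.** Apply Lemma 2 with the $k$ segment starts marked. This gives at most $P=2k/s+1$ pieces.

In a piece $\sigma$, call a member $t$ a head if $\tau(t)\ne t-1$ or $\tau(t)=a$. At most one head, namely $a+1$, is unmarked. So the number of heads satisfies $r_\sigma\le2s$, and $R=\sum_\sigma r_\sigma$ lies between $k$ and $k+P$.

The anchor, the heads and their predecessors form a skeleton with $L\le|S_\sigma|$. The piece consists of the bodies of this skeleton and of paths $v_i{:}f_i$, possibly empty, with $f_i<u_{i+1}$.

Fix states for the anchor and the bodies, and write $G_i=G_{h_i,v_i,f_i}(q_{h_i})$. Choose $n_i=\max(0,\lfloor\log G_i\rfloor)$, which is a permitted level by (4). This specialist leaves its $i$th tail by round $f_i$, having gained a factor of at least $e^{n_i}\ge G_i/e$.

Sum the final weights of the chosen specialists over all assignments of states. Lemma 1 gives
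$$2\ \ge\ T^{-3}(eT|S_\sigma|)^{-r_\sigma}(2e\Gamma)^{-r_\sigma}N^{-1}\sum_qB_\sigma(q;g),$$
and so
$$\log\max_qB_\sigma(q;g)\le\Gamma+r_\sigma\log(2e^2\Gamma T|S_\sigma|).$$

**Summing.** By Jensen's inequality,
$$\sum_\sigma r_\sigma\log|S_\sigma|\ \le\ R\log\frac{\sum_\sigma r_\sigma|S_\sigma|}{R}\ \le\ R\log\frac{2sT}k.$$
By Lemma 2(d), the regret is at most
$$P\Gamma+(k+P)\log\frac{30\,s\Gamma T^2}k.$$
Our choice of $s$ gives $P\Gamma\le\frac23\varepsilon k\log T+\Gamma$ and $P\le\frac29\varepsilon k+1$. Since $\log T\le\log(T^2/k)$, the theorem follows. ∎

## Appendix C: Lower Bounds

Both proofs use the following observation. Suppose that the data are drawn from a distribution $U$, and that the advice depends only on past outcomes and on randomness independent of the data. Then $\mathbb E[P^{\rm alg}(x)/U(x)]\le1$, so
$$\Pr\big[P^{\rm alg}(x)\ge e^\theta U(x)\big]\le e^{-\theta}.\tag{5}$$

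### C.1 Proof of Theorem 2

Each constraint will hold one expert. A round with $m$ possible predecessors lets those $m$ experts share information that the forecaster does not see. We use such rounds to make them agree on the value of a common variable.

**Parameters.** The constants $m$, $u$, $A$, $\Delta$ and $\eta$ are chosen at the end. Put
$$L=mu,\qquad\nu_0=1,\qquad\nu_j=\binom{ju}u,\qquad b_j=\Big\lfloor\log_2\frac{\nu_j}{\nu_{j-1}}\Big\rfloor,\qquad w=\sum_{j=1}^mb_j.$$

Take $2mn$ constraints, and $w$ independent instances on the same variable lists. Thus $y_p$, $z(v)$, $c_p$ and $e_p$ are now strings of $w$ bits. The instances are either all planted or all null. Since $w$ is constant and either kind can be sampled given the lists, a hybrid argument shows that Hypothesis A covers this version. Split each $w$-bit string into blocks of lengths $b_1,\dots,b_m$, indicated by superscripts.

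For each variable $v$ and position $p$, arrange the constraints with $v_p=v$ into ordered *groups* of $m$, discarding fewer than $m$. Each position yields at least $n$ groups, so there are $G\ge\Delta n$ groups in total.

**A Random Code.** Each group receives an independent code. The code maps keys $\kappa^j\in\mathbb F_2^{b_j}$ and hints $H_j\in1{:}\nu_{j-1}$, for $j\in1{:}m$, to a partition of $1{:}L$ into sets $S_m,\dots,S_1$ of size $u$.

The set $S_j$ depends only on the keys and hints of index at least $j$. For each value of these, it is drawn independently and uniformly from the $u$-subsets of
$$V_j=(1{:}L)\setminus(S_m\cup\dots\cup S_{j+1}).$$
Given $H_{i+1},\dots,H_m$, let $\mathcal L_i(S)$ be the list of all $(\kappa^i,\dots,\kappa^m,H_i)$ for which $S_i=S$. For any keys and hints chosen independently of the code, we claim that
$$\mathbb E\,|\mathcal L_i(S_i)|\le m+1.\tag{6}$$

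Consider a wrong candidate whose largest index of disagreement is $j\ge i$. It has the same set $V_j$. Given $V_j$, its $i$th set is uniform among the $u$-subsets of $V_j$ and independent of $S_i$. So it is listed with probability $1/\nu_j$. There are at most $\nu_{i-1}\prod_{l=i}^j2^{b_l}\le\nu_j$ such candidates. Summing over $j$ and adding the true candidate proves (6).

**Rounds and Data.** First there is one round for each constraint, with predecessor $0$ and a fixed outcome that all experts predict with certainty. We identify the constraint with this round. Then each group, say at position $p$, has the following rounds.

- There are $L$ *link* rounds. In each, $\beta_t$ is uniform on the group's $m$ constraints. The outcome is a fresh uniform element of $1{:}A$.
- There is one *announcement* round for each $i=m,\dots,1$. Its predecessor is the group's $i$th constraint. The outcome consists of a fresh uniform hint $H_i$ and the blocks $y_p^i,\dots,y_p^m$ of that constraint.

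An announcement has $\nu_{i-1}\prod_{j\ge i}2^{b_j}\ge2^{-m}\nu_m$ possible values. All outcome sets fit in one alphabet of constant size. Let $U$ be the distribution under which the outcomes are independent and uniform on their respective sets. In the null model the data have distribution $U$, because no bit of any $y$ is used twice.

**Experts.** An expert consists of $w$ simplex codewords, written together as $c=(c_1,\dots,c_\Delta)$, and an array of guesses $\gamma\in(1{:}A)^{\Delta\times L}$. So $N=(\Delta+1)^wA^{\Delta L}$ is constant.

In the $l$th link round of a group at position $p$, the expert predicts $\gamma_{p,l}$ with certainty. Let $S$ be the set of link rounds of that group in which its guess was right.

For the $i$th announcement it predicts the distribution of the following experiment. Draw $(\kappa^i,\dots,\kappa^m,H_i)$ uniformly from $\mathcal L_i(S)$. Output $H_i$ and the blocks $\kappa^j+c_p^j$ for $j\ge i$, flipping each bit of these blocks with probability $\eta$. If the list is empty, the expert predicts uniformly.

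The advice depends only on the variable lists, the codes and past outcomes. So (5) applies in the null model.

**The Planted Model.** In a group for variable $v$, use the keys $\kappa=z(v)$ and the announced hints to define $S_1,\dots,S_m$. We bound the mixture from below by keeping only some of its terms.

- We keep the tree in which the link rounds in $S_i$ continue from the group's $i$th constraint. Its prior has a factor $m^{-L}$ per group.
- We require each constraint's expert to hold the planted codewords. This has probability $(\Delta+1)^{-w}$ per constraint.
- We require the expert of the $i$th constraint of a group to guess correctly on exactly $S_i$. This has probability $A^{-L}(1-1/A)^{(m-1)L}$ per group.

These probabilities multiply, because a constraint belongs to at most one group per position.

On these terms every link outcome has likelihood $1$. Every announcement has likelihood at least $1/|\mathcal L_i(S_i)|$ times the probability of its noise bits. Let $\Xi\ge0$ be the sum of the negative logarithms of these lower bounds, and let $h$ be the binary entropy. By (6) and Jensen's inequality,
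$$\mathbb E\,\Xi\le Gm\big(\log(m+1)+w\,h(\eta)\big).$$
With probability at least $0.9$, $\Xi$ is at most ten times this bound. In that case
$$\begin{aligned}\frac1G\log\frac{\sum_\tau\beta(\tau)B_\tau(x)}{U(x)}\ \ge\ {}&m\log\nu_m-L\log m-m^2-mL\log\frac A{A-1}\\&-10m\big(\log(m+1)+w\,h(\eta)\big)-\frac{2mw\log(\Delta+1)}\Delta.\end{aligned}$$

The number of rounds is $T=2mn+G(L+m)\le G(L+3m)$. By Stirling's formula,
$$\lim_{u\to\infty}\frac{m\log\nu_m-L\log m}L=(m-1)\log\frac m{m-1}\ \ge\ 1-\frac1m.$$
Choose $m$ large, then $u$ large, and finally $A$ and $\Delta$ large and $\eta$ small and rational. With probability at least $0.9$, the mixture is then at least $e^{(1-\varepsilon/2)T}U(x)$.

An algorithm with regret at most $(1-\varepsilon)T$ would satisfy $P^{\rm alg}(x)\ge e^{\varepsilon T/2}U(x)$ with probability at least $0.6$ in the planted model. By (5), this event has probability $o(1)$ in the null model. The construction takes polynomial time, which contradicts Hypothesis A. ∎

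### C.2 Proof of Theorem 4

Fix an integer $c>2/\varepsilon$, and a constant $r$ to be chosen later. Put $d=n\lceil\log_2Q\rceil$ and $m=n^{2c+5}$. We are given samples $(a_{il},y_{il})$ for $i\in1{:}m$ and $l\in1{:}r$.

Let $z\in\{0,1\}^d$ be the binary expansion of the secret. Multiplying the entries of $a_{il}$ by powers of two modulo $Q$ gives a vector $\tilde a_{il}\in(0{:}Q-1)^d$ with
$$\langle\tilde a_{il},z\rangle\equiv\langle a_{il},\mathbf s\rangle\pmod Q.$$
Over the integers, the left side lies in $0{:}dQ-1$.

**Experts.** The experts are the pairs $(i,b)$ with $i\in1{:}m$ and $b\in(0{:}dQ-1)^r$. Thus
$$\log N=\big(2c+5+r(c+1)+o(1)\big)\log n.$$
Using $z_j^2=z_j$, expand
$$E_{i,b}(z)=\sum_{l=1}^r\big(b_l-\langle\tilde a_{il},z\rangle\big)^2=\sum_{|S|\le2}\alpha_S(i,b)\prod_{j\in S}z_j.$$
The coefficients $\alpha_S(i,b)$ are integers of absolute value at most $C=r(dQ)^2$, and they can be computed without knowing $z$.

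For each $i$ there is exactly one $b$ with $E_{i,b}(z)=0$. We call this pair the $i$th *true* expert. All other experts have $E_{i,b}(z)\ge1$.

**Training Rounds.** Let $h=\lceil\log_2N\rceil$. For each $S\subseteq1{:}d$ with $|S|\le2$ there is a block of $2hC$ rounds, all with the same fixed outcome. Expert $(i,b)$ gives this outcome probability $\frac14$ in $h(\alpha_S(i,b)+C)$ rounds of the block, and probability $\frac12$ in the others. It puts the remaining probability on a second fixed outcome.

Its likelihood on the block is therefore $2^{-h\alpha_S(i,b)}$ times a factor common to all experts. There are at most $d^2$ blocks, of total length $T_0\le n^{2c+4+o(1)}=o(m)$.

**Test Rounds.** Then follow $m$ rounds with outcomes $y_i=(y_{i1},\dots,y_{ir})\in\mathbb Z_Q^r$. In each of them, an expert with second component $b$ predicts uniformly on
$$\{b+e\bmod Q:\ e\in(-n{:}n)^r\}.$$
Set $k=m+d^2$. For large $n$ we have $k\le T=T_0+m\le2k$. The whole input has polynomial size, and the advice depends only on the vectors $a_{il}$.

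**The Reference Tree.** Suppose that the samples come from LWE. Each training block is run through consecutively. Chain together the blocks $S$ with $\prod_{j\in S}z_j=1$, which include $S=\emptyset$. Start every other block from $0$. Let all test rounds continue from the last round of the chain. This tree has at most $k$ segments and a single fork.

At the fork, the posterior is proportional to $2^{-hE_{i,b}(z)}$. The $m$ true experts have weight $1$ each, and all others together have weight at most $N2^{-h}\le1$. So each true expert has posterior probability at least $1/(m+1)$.

With probability $1-o(1)$, all noise terms have absolute value at most $n$. The $i$th true expert then gives $y_i$ probability $(2n+1)^{-r}$. Hence
$$-\log R_\tau(x)\le T_0\log4+m\big(\log(m+1)+r\log(2n+1)\big)=\big(2c+5+r+o(1)\big)\,m\log n.$$

**The Test.** An algorithm with the stated regret would, with probability at least $\frac23-o(1)$, have loss at most
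$$\Big(r\big[1+(1-\varepsilon)(c+1)\big]+(2+\varepsilon^{-1})(2c+5)+o(1)\Big)\,m\log n.$$
The expression in square brackets is smaller than $c$, because $c>2/\varepsilon$. For a large enough constant $r$ and all large $n$, the loss is therefore at most $mr\log Q-m$.

If the $y_{il}$ are uniform, then (5) shows that so small a loss has probability at most $e^{-m}$. Running the algorithm thus distinguishes the two cases, which contradicts Hypothesis B.

For binary outcomes, spell out each $y_i$ in $r\lceil\log_2Q\rceil$ consecutive rounds of one segment, and let the experts predict by conditional probabilities. The likelihoods and $k$ are unchanged, and $\log T$ grows by only $O(\log\log n)$. The same test applies. ∎

## References

1. M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
2. N. Alon and S. Gutner. Balanced families of perfect hash functions and their applications. *ACM Transactions on Algorithms*, 2010.
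3. N. Alon, R. Yuster and U. Zwick. Color-coding. *Journal of the ACM*, 1995.
4. A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
5. B. Barak, G. Kindler and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *ITCS*, 2013.
6. D. Blei and P. Frazier. Distance dependent Chinese restaurant processes. *JMLR*, 2011.
7. O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
8. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
9. A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.
10. U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
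11. V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 2018.
12. Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
13. M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
14. A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
15. W. Koolen, D. Adamskiy and M. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.
16. W. Koolen and T. van Erven. Freezing and sleeping: Tracking experts that learn by evolving past posteriors. arXiv:1008.4654, 2010.
17. W. Koolen and S. de Rooij. Combining expert advice efficiently. *COLT*, 2008.
18. P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
19. A. Raftery. A model for high-order Markov chains. *JRSS B*, 1985.
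20. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.
21. J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. *NeurIPS*, 2021.
22. D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 1973.
23. K. Zheng, H. Luo, I. Diakonikolas and L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.
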